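# The Price of an Unknown Reference Group in Submodular Maximization with Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems often select items by maximizing a sum of concave functions of item utilities, and the utilities they observe can be biased. Mehrotra and Vishnoi (2023) recover nearly all of the optimal latent utility when categories are disjoint, groups are random, and one named group is unbiased. We determine, including the leading constant, how much can be recovered without the last assumption.

For nonzero utilities between $\tau$ and $1/\tau$ and large budgets, the optimal fraction is
$$(1+o(1))\,\frac{\ln\ln(1/\tau)}{\ln^2(1/\tau)}.$$
The impossibility holds for all randomized algorithms. With enough groups, it holds even if some unnamed group is promised to be unbiased. The matching algorithm satisfies proportional representation and allows overlapping categories. For the logarithmic recommendation objective with $m$ attributes and unrestricted utilities, the optimal fraction is $(4+o(1))\ln\ln m/\ln^2 m$. We also give sharp answers for multiplicative biases and for groups that are not random.

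## 1 Introduction

A recommender chooses $k$ of $n$ items, and similar items have diminishing value for the user. The best choice therefore depends on the size of the item utilities as well as on their order, because their size determines when a category is saturated. Bias can preserve the order and change the size.

**A family of submodular functions.** Following Mehrotra and Vishnoi [MV23], item $i$ has a latent utility $W_{ij}\ge0$ for each of $m$ attributes. The value of a set is
$$F(S)=\sum_{j=1}^m g_j\Big(\sum_{i\in S}W_{ij}\Big),\tag{1}$$
where each $g_j$ is nondecreasing and concave. One of their main examples, from music recommendation, has $g_j(y)=\ln(1+y)$ for all $j$. Write $\mathrm{OPT}=\max_{|S|\le k}F(S)$.

**A model of bias.** The items are partitioned at random into groups $G_1,\dots,G_p$. For $i\in G_\ell$, the platform sees only $\phi_\ell(W_{ij})$, where $\phi_\ell$ is an unknown increasing function.

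**Related work.** For a linear objective with one attribute, representation constraints can improve latent utility [KR18], and proportional representation recovers almost all of it [CMV20, MPV22]. These guarantees do not require an unbiased group.

For the family (1), [MV23, Theorem 4.3] obtains $(1-\varepsilon)\mathrm{OPT}$ when each item has at most one nonzero utility, these utilities lie in $(\tau,1/\tau)$, and $k$ is large. It also assumes that $\phi_1$ is the identity, which [MV23] interprets as a choice of reference scale. If the $g_j$ describe the user's response to the latent utilities, however, this is a substantive assumption. Every group may be mismeasured, or the platform may not know which group to trust.

> *How much of* $\mathrm{OPT}$ *can be recovered when no group is known to be unbiased?*

**Our contributions.** We answer this question with lower bounds and algorithms whose leading constants agree. The table gives the optimal fraction for large $k$, up to a factor $1+o(1)$.

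| Setting | Optimal fraction | Source |
|---|---|---|
| Named unbiased group, disjoint categories | $1$ | [MV23] |
| No named unbiased group | $\dfrac{\ln\ln(1/\tau)}{\ln^2(1/\tau)}$ | Theorems 4.1, 4.2 |
| No named unbiased group, $g_j=\ln(1+y)$, unrestricted utilities | $\dfrac{4\ln\ln m}{\ln^2 m}$ | Theorem 4.3 |
| No named unbiased group, multiplicative biases | $\dfrac{\ln\ln(1/\tau)}{2\ln(1/\tau)}$ | Theorem 4.4 |
| Non-random groups, $q$ of them possibly biased | $\dfrac{\ln\ln(1/\tau)}{q\ln^2(1/\tau)}$ | Theorem 4.5 |

In [MV23], the range $\tau$ affects only how large $k$ must be. Without a reference group, it causes a loss that no increase in $k$ removes. The last row also proves and quantifies a statement made without proof in [MV23, Appendix A.2], that arbitrary groups rule out a constant fraction.

## 2 Other related work

**Selection under bias.** Later work treats biased rankings in multiwinner voting [BCH+23] and selection by several institutions [CKVX24]. We know of no earlier tight bound for (1) without a reference group.

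**Optimization with an unknown scale.** Logarithmic guarantees are known for:

- one-way trading with prices in a bounded range [EFKT01];
- additive welfare when agents share an unknown utility scale [CS14];
- approximating all symmetric concave objectives at once when the utilities are known [GM06].

Our problem combines an unknown scale with concavity. We borrow the decomposition into thresholds used in [CS14]. Each "row" of our construction adapts the logarithmic spreading of a budget in [EFKT01]. Lemma 5.4 uses the sampling and minimax argument for stable lotteries [CJMW19].

## 3 Model

We assume $g_j(0)=0$, since subtracting constants only strengthens a multiplicative guarantee. The *category* $C_j$ is $\{i:W_{ij}>0\}$. The matrix $W$ is *$\tau$-bounded* if its nonzero entries lie in $(\tau,1/\tau)$.

**Definition 3.1 (Model of bias).** The groups have sizes $|G_\ell|=\gamma_\ell n\ge\gamma n$. Each has a strictly increasing bias function $\phi_\ell:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, and $\widehat W_{ij}=\phi_\ell(W_{ij})$ for $i\in G_\ell$. The bias is *multiplicative* if $\phi_\ell(x)=\beta_\ell x$ for all $\ell$.

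Except in Theorem 4.5, the partition is uniformly random given the sizes, and is independent of $W$ and the bias functions.

**Problem 1.** Given $\widehat W$, the groups, the categories, the $g_j$, $k$, and (when applicable) $\tau$, choose $S$ with $|S|\le k$ so that $F(S)/\mathrm{OPT}$ is as large as possible.

Define
$$D(L)=\frac{L^2}{4\ln L},\qquad D_\tau=D\big(2\ln(1/\tau)\big)=(1+o(1))\frac{\ln^2(1/\tau)}{\ln\ln(1/\tau)}.$$
Asymptotic notation refers to $\tau\to0$, or to $m\to\infty$ in Theorem 4.3. "Large $k$" means $k\ge k_0$, where $k_0$ depends only on $m$, $\gamma$, and (when applicable) $\tau$.

## 4 Theoretical results

### 4.1 Without a reference group, no constant fraction is recoverable

**Theorem 4.1 (Lower bound).** Let $1\le m\le\ln^2(1/\tau)$, $k\ge1$, and $n\ge mk$, and fix any group sizes. There are functions $g_j(y)=c_j\ln(1+c_j'y)$ with the following property. For every randomized algorithm, there are bias functions and a $\tau$-bounded $W$ with disjoint categories such that
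$$\mathbb E[F(S)]\le\frac{1+o(1)}{m\,(1-e^{-D_\tau/m})}\cdot\mathrm{OPT}.$$
The bias functions can be chosen so that $\phi_\ell(x)\le x$ for all $\ell$ and $x$. If $p\ge m$, they can instead be chosen so that one of them is the identity.

For $m=\lfloor\ln^2(1/\tau)\rfloor$, the fraction is $(1+o(1))/D_\tau$. For $m=p=2$, the theorem shows that not knowing *which* of two groups is unbiased can cost half of the utility.

### 4.2 An algorithm that matches the lower bound

**Algorithm 1.** For each group $G_\ell$:

1. Compute the fractional selection $z_\ell$ of Proposition 5.2 for the items $G_\ell$, the budget $k_\ell=\lfloor\gamma_\ell k-k^{3/4}\rfloor$, and the functions $y\mapsto g_j(y/\gamma_\ell)$.
2. Round $z_\ell$ to a set using Lemma 5.6.
3. For each attribute, add the $\lceil k^{2/3}\rceil$ items of $G_\ell$ with the highest observed utility.

Output the union of these sets.

**Theorem 4.2 (Matching guarantee).** For every $m$, all large $k$, every $\tau$-bounded $W$, and all bias functions, Algorithm 1 outputs $S$ with $|S\cap G_\ell|\le\gamma_\ell k$ for all $\ell$. With probability at least $1-1/k$,
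$$F(S)\ge\frac{1-o(1)}{D_\tau}\cdot\mathrm{OPT}.$$

The $o(1)$ term depends only on $\tau$, and the categories may overlap.

### 4.3 Sharp bounds in three further settings

The functions in Theorem 4.1 are scaled differently for different attributes. The same phenomenon occurs for one fixed, unweighted objective.

**Theorem 4.3 (The logarithmic objective).** Place no restriction on the range of $W$.

(a) Suppose $g_j(y)=\ln(1+y)$ for all $j$, $k\ge m$, and $n\ge mk$. No randomized algorithm guarantees an expected fraction above $(1+o(1))/D(\ln m)$.

(b) Suppose all $g_j$ equal a common function $g$. For large $k$, Algorithm 1 attains the fraction $(1-o(1))/D(\ln m)$ with probability at least $1-1/k$. It does not need to know $g$.

In the next two theorems, "the optimal fraction is $\alpha$" means two things. An algorithm attains $(1-o(1))\alpha$ with probability at least $1-1/k$, for every $m$ and all large $k$. For a suitable $m$ and every $k$, no algorithm guarantees more than $(1+o(1))\alpha$ in expectation, even with disjoint categories.

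**Theorem 4.4 (Multiplicative bias).** For $\tau$-bounded utilities and multiplicative bias, the optimal fraction is $\ln\ln(1/\tau)/(2\ln(1/\tau))$.

**Theorem 4.5 (Arbitrary groups).** Fix $1\le q\le p$. Suppose the partition is arbitrary and $p-q$ named groups are unbiased. For $\tau$-bounded utilities, the optimal fraction is $1/(qD_\tau)$.

### 4.4 Proof overviews

Let $L=2\ln(1/\tau)$. In the hard instances, the utilities drop once along the observed order. The algorithm knows neither the position nor the size of the drop. On logarithmic axes, these two unknowns range over a triangle of area $L^2/2$.

Suppose an algorithm aims to lose a factor of at most $D$. By concavity, a $1/D$ share of the budget spent on one scenario also serves scenarios whose utilities are up to $D$ times larger. It thus covers an area of about $\ln D$. Solving $D\ln D\approx L^2/2$ gives $D\approx D(L)$. The lower bound orders the scenarios so that no share of the budget covers more.

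The algorithm must also handle utilities with many drops. We split the optimal value into pieces that each come from a single threshold. If a few pieces carry almost all of the value, the covering above works. If many small pieces matter, each optimal set serves many thresholds at once, and a vanishing share of the budget handles all such instances.

## 5 Proofs

We identify sets with their indicator vectors and compare vectors and matrices entrywise. Let $\Psi(y)=\sum_jg_j(y_j)$ and $F_U(x)=\Psi(U^\top x)$. The function $\Psi$ is monotone, concave, and subadditive. For $\theta_i\ge0$,
$$\Psi\Big(\sum_i\theta_iy^i\Big)\ge\frac{\sum_i\theta_i\Psi(y^i)}{\max\{1,\sum_i\theta_i\}}.\tag{2}$$

### 5.1 Proofs of the lower bounds

Fix integers $Q\ge B\ge4$. A *type* $a$ has an integer *row* $r_a\ge1$ and a *slope* $\sigma_a>0$. Its *key* is $\kappa_a=\sigma_aB^{r_a}$. Put
$$w_a=Q^{r_a}/\sigma_a,\qquad M_a=BQ^{r_a},\qquad f_a(y)=M_a\ln(1+\sigma_ay/M_a).$$

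**Lemma 5.1.** Let $\mathcal T$ be a finite set of types in which slopes in the same row differ by a factor of at least $e^\delta>1$. For $x\in\mathbb R_{\ge0}^{\mathcal T}$ with $\|x\|_1\le1$,
$$\sum_{a\in\mathcal T}Q^{-r_a}\sum_{b:\,\kappa_b\le\kappa_a}f_b(w_ax_b)\le\frac1{1-e^{-\delta}}\left(\frac{\|x\|_1}{1-1/B}+\frac{33\,|\mathcal T|\,B\ln^2Q}{Q}\right).$$

*Proof.* First consider pairs with $r_b=r_a+d$ and $d\ge0$. Since $f_b(y)\le\sigma_by$, such a pair contributes at most
$$x_b\,\sigma_b/\sigma_a=x_bB^{-d}\kappa_b/\kappa_a.$$
For fixed $b$ and $d$, the ratios $\kappa_b/\kappa_a\le1$ sum over $a$ to at most $1/(1-e^{-\delta})$. Summing over $d$ and $b$ gives the first term.

Now let $r_b=r_a-d$ with $d\ge1$, and put $\theta=1/(2d\ln Q)\le1$. Since $\ln(1+y)\le y^\theta/\theta$, the pair contributes at most
$$BQ^{-d}\ln\big(1+Q^{2d}\kappa_b/\kappa_a\big)\le \frac{eBQ^{-d}}{\theta}\,(\kappa_b/\kappa_a)^\theta.$$
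For fixed $a$ and $d$, the last factors sum over $b$ to at most
$$\frac1{1-e^{-\theta\delta}}\le\frac1{\theta(1-e^{-\delta})}.$$
Finally, $4e\sum_{d\ge1}d^2Q^{-d}\le12e/Q<33/Q$. This gives the second term. ∎

**Scenarios.** Choose $\xi_b\in(1,1+1/B)$ to be a strictly decreasing function of $\kappa_b$. Fix $\lambda\in(0,1]$, and suppose that $w_b\ge1$ and $\lambda\sigma_b\le1$ for all $b$. For each $a\in\mathcal T$, define *scenario $a$* by
$$u_a(b)=\begin{cases}\xi_bw_a&\text{if }\kappa_b\le\kappa_a,\\ \xi_b\lambda&\text{otherwise.}\end{cases}$$
In every scenario, $u_a(b)$ is a strictly decreasing function of $\kappa_b$.

In each construction below, the nonzero utilities of a type-$b$ item equal $\mu u_a(b)$, for a constant $\mu$. Let the bias function fix $0$ and send each $\mu u_a(b)$ to $\mu\xi_b\lambda$. Interpolate linearly, and continue proportionally beyond the last point. This function is strictly increasing and satisfies $\phi(x)\le x$. Apply it to every group. The algorithm's input then has the same distribution in all scenarios.

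Write $F_a$ and $\mathrm{OPT}_a$ for the objective and the optimum in scenario $a$. Each construction will satisfy
$$\mathrm{OPT}_a\ge(1-1/B)Q^{r_a},\qquad F_a(S)\le\sum_bf_b\big(u_a(b)x_b\big),\tag{3}$$
where $S$ has $kx_b$ items of type $b$. By concavity and $\lambda\sigma_b\le1$, the last sum is at most
$$(1+1/B)\Big(1+\sum_{b:\,\kappa_b\le\kappa_a}f_b(w_ax_b)\Big).$$
If $B\to\infty$ and $|\mathcal T|B\ln^2Q=o(Q)$, Lemma 5.1 therefore gives
$$\sum_{a\in\mathcal T}\frac{F_a(S)}{\mathrm{OPT}_a}\le\frac{\|x\|_1+o(1)}{1-e^{-\delta}}.\tag{4}$$
Taking expectations, every algorithm has a scenario $a$ with
$$\frac{\mathbb E[F_a(S)]}{\mathrm{OPT}_a}\le\frac{1+o(1)}{|\mathcal T|(1-e^{-\delta})}.\tag{5}$$

**Proof of Theorem 4.1.** Let $L=2\ln(1/\tau)$, $B=\lceil\ln L\rceil$, $Q=\lceil L^2\ln^4L\rceil$, and
$$\Lambda=\sum_{r\ge1}(L-1-r\ln Q)_+=(1+o(1))\frac{L^2}{2\ln Q}=(1+o(1))D_\tau.$$
Put $\delta=\Lambda/m$. There are at least $\Lambda/\delta=m$ types $(r,e^{-i\delta})$ with integer $i\ge0$ and $r\ln Q+i\delta\le L-1$. Let $\mathcal T$ consist of any $m$ of them.

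Give each type $b$ its own attribute, with $g_b(y)=f_b(y/(\tau k))$. Give it at least $k$ items, whose utilities are zero on all other attributes. Take $\mu=\tau$ and $\lambda=1$. Since $1\le w_a\le e^{L-1}$, the utilities are $\tau$-bounded.

The second part of (3) holds with equality. The first holds because $k$ items of type $a$ have value at least $f_a(w_a)=BQ^{r_a}\ln(1+1/B)$. So (5) applies. By the concavity of $t\mapsto 1-e^{-t/m}$, replacing $\Lambda$ by $D_\tau$ changes the bound by a factor $1+o(1)$, uniformly in $m$.

If $p\ge m$, list the types as $a_1,\dots,a_m$. For $\ell\le m$, let $\phi_\ell$ instead send $\mu u_a(b)$ to $\mu u_{a_\ell}(b)$. The input still does not depend on the scenario, and $\phi_\ell$ is the identity in scenario $a_\ell$. ∎

**Proof of Theorem 4.3(a).** Let $L=\ln m$, define $B$ and $Q$ from $L$ as above, and put $\delta=1/\ln L$. Define integers $s_0=1$ and $s_{i+1}=\lceil e^\delta s_i\rceil$. They satisfy $e^{i\delta}\le s_i\le(1+1/\delta)e^{i\delta}$.

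Let $\mathcal T$ consist of all $(r,s_i)$ with $1\le r\le L/\ln Q-2$ and $s_i\le Q^r$. Then $|\mathcal T|=(1+o(1))D(L)/\delta\le L^2$.

Give type $b$ a private block of $M_b$ attributes. This uses at most $|\mathcal T|Bm/Q^2\le m$ attributes. Give it at least $k$ items. Its $i$-th item is nonzero on positions $(i-1)\sigma_b+1,\dots,i\sigma_b$ of the block, modulo $M_b$. Take $\mu=1/k$ and $\lambda=1/m$.

Jensen's inequality within each block gives the second part of (3). For the first part, take the first $k$ items of type $a$ and ignore the factor $\xi_a>1$. They put a total load of $Q^{r_a}$ on the block. Since $k\ge M_a$, each attribute receives at most
$$\lceil k\sigma_a/M_a\rceil\, w_a/k\le2/B.$$
On $[0,2/B]$ we have $\ln(1+y)\ge(1-1/B)y$. So (3) holds, and (5) gives the claim. ∎

**Lower bound in Theorem 4.4.** Use the construction of Theorem 4.1 with $Q=\lceil L\ln^3L\rceil$ and the types $(r,B^{-r})$ for $1\le r\le(L-1)/\ln(BQ)$. All keys are equal, so the bias functions are multiplicative. Each row has one type, so $\delta$ may be arbitrarily large. Since $|\mathcal T|=(1+o(1))L/\ln L$, inequality (5) gives the fraction $(1+o(1))\ln L/L$. ∎

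**Lower bound in Theorem 4.5.** Give each group a private copy of the items and attributes of Theorem 4.1, with $\lfloor\ln^2(1/\tau)\rfloor$ types. Define a scenario $(\ell,a)$ for each type $a$ and each of the $q$ possibly biased groups $G_\ell$. In it, $G_\ell$ follows scenario $a$, while every other group is unbiased and has utilities $\tau\xi_b$.

The input is the same in all scenarios. Items outside $G_\ell$ are bounded in the same way as items with $\kappa_b>\kappa_a$. Hence (4) holds for each $\ell$, with $\|x\|_1=|S\cap G_\ell|/k$. Sum over $\ell$ and divide by the number of scenarios, $q|\mathcal T|$. ∎

### 5.2 Selecting within one group

Consider one group, with budget $k$. List the distinct observed values on the support $\{(i,j):i\in C_j\}$ in decreasing order. Let $A^t$ be the $0/1$ matrix marking the entries that have one of the first $t$ values, so that $A^1\le\dots\le A^N$. We call $t$ a *time*.

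A matrix is *consistent* if it equals $\sum_t\omega_tA^t$ with all $\omega_t\ge0$. The latent matrix is consistent, because the bias function is strictly increasing. Let
$$V(U)=\max_{|S|\le k}F_U(S),\qquad P_k=\{z\in[0,1]^n:\|z\|_1\le k\}.$$

**Proposition 5.2.** In each case below, one can compute a single $z\in P_k$ such that $F_U(z)\ge(1-o(1))\,\alpha\,V(U)$ for all the listed matrices $U$.

(a) All $\tau$-bounded consistent matrices with the given support, with $\alpha=1/D_\tau$.

(b) All consistent matrices, with $\alpha=1/D(\ln m)$, provided $k\ge m^2$ and all $g_j$ equal some $g$. Here $z$ does not depend on $g$.

(c) All matrices $\beta U_0$ with $1\le\beta\le e^L$, for a given $U_0$, with $\alpha=\ln L/L$ and $L\to\infty$.

#### 5.2.1 Splitting the optimum into pieces

Take $L=2\ln(1/\tau)$ for (a) and $L=\ln m$ for (b). Assume $L$ is large, and set
$$D=D(L),\qquad \eta=1/\ln L,\qquad K=\eta^{-6},\qquad \Sigma=\{e^{i\eta}:i\in\mathbb Z\}.$$
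A set $S$ with $|S|\le k$ *certifies* a pair $(\sigma,h)$ of positive numbers *at time $t$* if
$$F_{(h/\sigma)A^t}(S)\ge h.$$
By monotonicity and (2), this remains true if $t$ increases or if $\sigma$ or $h$ decreases.

Let $S(\sigma,h)$ be a smallest set among those that certify $(\sigma,h)$ at the earliest possible time. Break ties lexicographically, and use $\emptyset$ if no set ever certifies the pair.

**Lemma 5.3.** Let $U$ be consistent, with entries at most $u$ and $V=V(U)>0$. There are a set $S$ and *pieces* $(\sigma_i,h_i,t_i)$, with distinct slopes $\sigma_i\in\Sigma$, such that:

1. $S$ certifies $(\sigma_i,h_i)$ at time $t_i$.
2. $\sum_i(h_i/\sigma_i)A^{t_i}\le U$.
3. $\sum_ih_i\ge(1-2\eta)V$.
4. $\sigma_i\ge\eta V/u$. Moreover, $\sigma_i\le V(A^N)$ if $U\ge A^N$, and $\sigma_i\le km$ if $g_j(y)\le y$ for all $j$ and $y$.

*Proof.* Let $S$ be optimal for $U=\sum_t\omega_tA^t$, and put $y=U^\top S$. Let $\nu_j=g_j(y_j)/y_j$, with $\nu_j=0$ if $y_j=0$. By concavity,
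$$\Psi(y')\ge\langle\nu,y'\rangle\quad\text{whenever }0\le y'\le y.\tag{6}$$
The function $\rho(t)=\langle\nu,(A^t)^\top S\rangle$ is nondecreasing, and $\sum_t\omega_t\rho(t)=V$.

For $\sigma\in\Sigma$, let $E_\sigma=\{t:\omega_t>0,\ \sigma\le\rho(t)<e^\eta\sigma\}$. For each nonempty $E_\sigma$, create the piece with slope $\sigma$, value $h=\sigma\sum_{t\in E_\sigma}\omega_t$, and time $\min E_\sigma$.

Property 2 holds because $A^t$ increases with $t$. Property 1 then follows from (6). The values sum to at least $e^{-\eta}V$. Discard the pieces with $\sigma<\eta V/u$. Since $\sum_t\omega_t\le u$, this loses at most $\eta V$, which proves property 3.

Finally, $\sigma_i\le\rho(N)$. If $U\ge A^N$, then (6) gives $\rho(N)\le V(A^N)$. If $g_j(y)\le y$, then $\nu_j\le1$ and $\rho(N)\le km$. ∎

Fix such a decomposition for each matrix considered. A piece is *heavy* if $h_i\ge V/K$, and *light* otherwise. The matrix is *diffuse* if its light pieces have total value at least $\eta V$. Otherwise it is *concentrated*, and its heavy pieces have total value at least $(1-3\eta)V$.

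The next two lemmas concern a class $\mathcal U$ of consistent matrices with two properties:

- $1/2\le V(U)\le e^L$ for all $U\in\mathcal U$.
- All slopes of their pieces lie in one known interval whose endpoints have ratio at most $e^{5L}$.

That interval contains at most $J=6L/\eta$ points of $\Sigma$.

#### 5.2.2 Diffuse matrices

**Lemma 5.4.** There is $z_0\in P_k$ such that $F_U(z_0)\ge V(U)/(\eta D)$ for every diffuse $U\in\mathcal U$.

*Proof.* Take the light pieces of a diffuse $U$, and write $V=V(U)$. Discard those with value below $\eta V/(2J)$, and round the other values down to powers of two. Properties 1 and 2 persist, and the values now sum to at least $\eta V/4$.

Each resulting pair $(\sigma,h)$ has one of at most $J$ slopes, and $h$ is a power of two in $[\eta/(8J),e^L]$. Call these $O(L^2/\eta)$ possible pairs *cells*. The *weight* of a piece is its value divided by the total value. Each weight is at most $4/(\eta K)$.

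A *record* is any set of size at most $k$, together with a nonempty list of pieces that it certifies. The pieces must lie in cells, have distinct slopes, and have weights at most $4/(\eta K)$. There are finitely many records, and each diffuse $U$ supplies one.

A tuple of records *covers* a piece if one of them has a piece in the same cell with an equal or earlier time. Put
$$R=\lfloor\eta^2D/8\rfloor=\Theta(\eta^3L^2),$$
so that $R\ge J$.

Draw $R+1$ records independently from any distribution. In each cell, at most one of them has a piece not covered by the other $R$, since such a piece must be strictly earliest. By symmetry, the expected weight of the last record left uncovered by the first $R$ is at most
$$\frac{O(L^2/\eta)}{R+1}\cdot\frac4{\eta K}=O(\eta)\le\frac12.$$
By the minimax theorem for finite zero-sum games, some distribution over $R$-tuples covers at least half the weight of *every* record in expectation.

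For a tuple, let $\bar z$ be the average of its $R$ sets. Let $z_0=\mathbb E[\bar z]$. For each covered piece $i$ in the record of $U$, choose a covering record, and let $S_i$ be its set. Then $S_i$ certifies $(\sigma_i,h_i)$ at time $t_i$. Property 2 and $\bar z\ge S_i/R$ give
$$U^\top\bar z\ge\sum_{i\text{ covered}}\frac1R\cdot\frac{h_i}{\sigma_i}(A^{t_i})^\top S_i.$$
There are at most $J\le R$ terms, so (2) gives $F_U(\bar z)\ge\frac1R\sum_{i\text{ covered}}h_i$. By Jensen's inequality,
$$F_U(z_0)\ge\frac{\eta V}{8R}\ge\frac{V}{\eta D}.\qquad∎$$

#### 5.2.3 Concentrated matrices

Let $\mathcal H$ consist of the numbers $(D/K)^r/(2K)$, for integers $r\ge0$, that are at most $e^L$. Since $\ln(D/K)=(2+o(1))\ln L$, we have $|\mathcal H|=O(L/\ln L)$ and
$$\sum_{H\in\mathcal H}(L-\ln H)=(1+o(1))D,\qquad\sum_{H\in\mathcal H}(\ln H)_+=(1+o(1))D.\tag{7}$$
The *height* of $U\in\mathcal U$ is the largest $H\in\mathcal H$ with $H\le V(U)/K$. It satisfies $H>V(U)/D$.

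**Lemma 5.5.** Let $U\in\mathcal U$ be concentrated, with height $H$. Let $I\subseteq\Sigma$ be a finite set that contains $\Sigma\cap[\eta\sigma_i,\sigma_i]$ for every heavy piece $i$. If
$$z\ge\frac\eta D\sum_{\sigma\in I}S(\sigma,H),$$
then $F_U(z)\ge(1-4\eta)V(U)/D$.

*Proof.* Let $i$ be heavy and $\sigma\in\Sigma\cap[\eta\sigma_i,\sigma_i]$. Since $H\le h_i$, some set certifies $(\sigma,H)$ at time $t_i$. Hence $S(\sigma,H)$ does too. So the vector
$$y^{i,\sigma}=(H/\sigma)(A^{t_i})^\top S(\sigma,H)$$
satisfies $\Psi(y^{i,\sigma})\ge H$. By property 2,
$$U^\top z\ge\sum_{i,\sigma}\theta_{i,\sigma}\,y^{i,\sigma},\qquad\theta_{i,\sigma}=\frac{\eta h_i}{DH}\cdot\frac{\sigma}{\sigma_i}.$$
For fixed $i$, the ratios $\sigma/\sigma_i$ sum to at least $(1-\eta)/(1-e^{-\eta})\ge(1-\eta)/\eta$. Therefore $\sum\theta_{i,\sigma}\ge(1-4\eta)V(U)/(DH)$. By (2),
$$F_U(z)\ge\min\{H,\ (1-4\eta)V(U)/D\},$$
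and $H>V(U)/D$. ∎

#### 5.2.4 Proof of Proposition 5.2

**Part (a).** Rescale the utilities, and the arguments of the $g_j$, so that entries on the support lie in $[1,e^L]$. If $V(A^N)=0$, there is nothing to prove. Otherwise rescale $\Psi$ so that $V(A^N)=1$. Then $1\le V(U)\le e^L$, and the slopes lie in $[\eta V(U)e^{-L},1]$. So Lemmas 5.4 and 5.5 apply.

Put $I_H=\Sigma\cap[\eta^2He^{-L},1]$ and
$$z_1=\frac\eta D\sum_{H\in\mathcal H}\sum_{\sigma\in I_H}S(\sigma,H).$$
Since $\eta|I_H|\le L-\ln H+O(\ln\ln L)$, the coefficients sum to at most $1+o(1)$ by (7). Hence $z=(\eta z_0+z_1)/Z$ lies in $P_k$ for some $1\le Z\le1+o(1)$.

Lemma 5.4 handles diffuse matrices, and Lemma 5.5 handles concentrated ones. By (2), dividing by $Z$ loses at most a factor $Z$.

**Part (b).** It suffices to treat $g(y)=\min\{1,y\}$. Consistent matrices are closed under scaling, so the guarantee then holds against every feasible $S$ for each function $\min\{\lambda,y\}$. Any $g$ agrees with a nonnegative combination of these functions at the finitely many coordinates of $U^\top z$ and $U^\top S$.

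We may also assume $V(U)\ge1$. Indeed, if $0<V=V(U)<1$, then $V(U/V)=1$ and $F_U(z)\ge V\cdot F_{U/V}(z)$.

*Step 1: Truncation.* Let $c=\lfloor k/m^2\rfloor\ge k/(2m^2)$. Let $T$ contain the $c$ items with the highest observed utility for each attribute, so $|T|\le k/m$. The entrywise minimum $U'=\min\{U,1/c\}$ is consistent.

For each attribute, either $T$ saturates it or $T$ contains every item whose entry was truncated. Thus $V(U)\le F_U(T)+V(U')$. If $F_U(T)\ge\eta V(U)$, then $T$ alone suffices. Otherwise $V(U')\ge(1-\eta)V(U)\ge1/2$.

It remains to handle the class $\mathcal U$ of consistent matrices with entries at most $1/c$ and value at least $1/2$. Their values are at most $m=e^L$, and their slopes lie in $[\eta c/2,km]$. So both lemmas apply.

*Step 2: Small slopes.* We claim that $|S(\sigma,H)|\le2\sigma+1$ whenever $H\le\sigma$. Add the items of this set one at a time, evaluating them under $(H/\sigma)A^t$ at the earliest certifying time $t$. By minimality, each item adds positive value, and the value before the last item is below $H$.

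Each item before the last either adds at least $H/\sigma$ or newly saturates an attribute. The former happens fewer than $\sigma$ times, and the latter fewer than $H\le\sigma$ times. This proves the claim.

Let $T'$ be the union of the sets $S(\sigma,H)$ over $H\in\mathcal H$ and $\sigma\in\Sigma\cap[\eta c/2,k/L^4]$ with $H\le\sigma$. There are $O(L^2)$ such pairs, and $k\ge m^2\ge L^4$. Hence $|T'|=O(k/L^2)$.

Suppose $U\in\mathcal U$ has height $H$ and a heavy piece with $\sigma_i\le k/L^4$. Property 2 gives $h_i/\sigma_i\le1/c\le1$, so $H\le h_i\le\sigma_i$. Therefore $S(\sigma_i,H)\subseteq T'$. Since $U\ge(H/\sigma_i)A^{t_i}$, we get $F_U(T')\ge H>V(U)/D$.

*Step 3: Other slopes.* For the remaining concentrated matrices, we apply Lemma 5.5 with $I=\Sigma\cap[\eta k/L^4,km]$.

If $\sigma>kH$, no feasible set saturates an attribute under $(H/\sigma)A^t$. Certification then means $\|(A^t)^\top S\|_1\ge\sigma$. So $S(\sigma,H)$ is a set $S(\sigma)$ that does not depend on $H<\sigma/k$. Define
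$$z_1=\frac\eta D\Big(\sum_{\sigma\in I}S(\sigma)+\sum_{H\in\mathcal H}\ \sum_{\sigma\in I,\ \sigma\le kH}S(\sigma,H)\Big).$$
This vector satisfies the hypothesis of Lemma 5.5 for every height. By (7), its coefficients sum to at most
$$\frac1D\Big(O(L)+\sum_{H\in\mathcal H}\big((\ln H)_++O(\ln L)\big)\Big)=1+o(1).$$
As in (a), $z'=(\eta z_0+z_1)/Z$ lies in $P_k$ for some $1\le Z\le1+o(1)$. Finally, take
$$z=\frac{\max\{z',\,\mathbf 1_{T\cup T'}\}}{1+|T\cup T'|/k}\in P_k.$$
The denominator is $1+o(1)$, so $z$ handles all the cases.

**Part (c).** Let $d$ be the least positive integer with $d^d\ge e^L$. Then $d=(1+o(1))L/\ln L$. Let $z$ be the average of optimal sets for the matrices $d^rU_0$, $0\le r<d$. If $d^r\le\beta\le d^{r+1}$, two applications of (2) give
$$F_{\beta U_0}(z)\ge\beta d^{-r-1}\,V(d^rU_0)\ge V(\beta U_0)/d.\qquad∎$$

### 5.3 Proofs of the algorithmic guarantees

The next lemma rounds a fractional selection without any loss in value. It uses the standard fact that a vertex of a polytope cut from the cube by few equations has few fractional coordinates.

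**Lemma 5.6.** Within one group, given $z\in P_k$, one can find a set $S$ with $|S|\le\|z\|_1+4m\sqrt k$ such that $U^\top S\ge U^\top z$ for every consistent $U$.

*Proof.* For each attribute, sort the items by decreasing observed utility. Each column of $A^t$ marks a prefix of one of these orders. So it suffices to ensure $|S\cap X|\ge z(X)$ for every prefix $X$, where $z(X)=\sum_{i\in X}z_i$.

Let $b=\lceil\sqrt k\rceil$. In each order, mark the shortest prefixes whose $z$-mass reaches $b,2b,\dots$. This marks at most $m\sqrt k$ prefixes.

Consider the polytope of $x\in[0,1]^n$ that agree with $z$ on the total mass and on the mass of each marked prefix. A vertex has at most $m\sqrt k+1$ fractional coordinates. Its support $S_0$ satisfies $|S_0\cap X|>z(X)-b$ for every prefix $X$.

In each order, add the first $b$ items outside $S_0$, or all of them if fewer remain. Every prefix now either gains $b$ items or is entirely selected. The total size is at most $\|z\|_1+m\sqrt k+1+mb\le\|z\|_1+4m\sqrt k$. ∎

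We use two further standard facts.

- **Subsets.** If $f$ is monotone submodular and $f(\emptyset)=0$, every nonempty set $X$ has a subset of size at most $k'$ with value at least $\min\{1,k'/|X|\}f(X)$.
- **Sampling without replacement [Hoe63].** For a fixed nonempty set $X$, the probability that $|X\cap G_\ell|$ differs from $\gamma_\ell|X|$ by more than $t$ is at most $2e^{-2t^2/|X|}$.

**Proof of Theorems 4.2 and 4.3(b), and of the guarantee in Theorem 4.4.** Run Algorithm 1 with part (a), (b), or (c) of Proposition 5.2, respectively. For (c), take $L=2\ln(1/\tau)$, and let $U_0$ be the group's observed matrix, rescaled so that its smallest nonzero entry is $\tau$. Let $\alpha_0=(1-o(1))\alpha$ be the resulting guarantee.

Put $c=\lceil k^{2/3}\rceil$, and let $T$ be the set of all items chosen in Step 3 of Algorithm 1. For large $k$,
$$|S\cap G_\ell|\le k_\ell+4m\sqrt k+mc\le\gamma_\ell k.$$

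Fix an optimal set $S^\star$, independently of the groups. There are at most $m(k+1)$ distinct sets $X_{j,v}=\{i\in S^\star:W_{ij}\ge v\}$ with $v\ge0$. With probability at least $1-2pm(k+1)e^{-2\gamma^2k^{1/3}}\ge1-1/k$, all of them satisfy
$$\big||X_{j,v}\cap G_\ell|-\gamma_\ell|X_{j,v}|\big|\le\gamma c\quad\text{for all }\ell.$$
On this event, $|S^\star\cap G_\ell|\le\gamma_\ell k+c$ and
$$|X_{j,v}|\le|X_{j,v}\cap G_\ell|/\gamma_\ell+\min\{c,|X_{j,v}|\}.$$
The set $T$ contains at least $\min\{c,|X_{j,v}|\}$ items with $W_{ij}\ge v$. Integrating over $v$ therefore gives
$$W^\top S^\star\le W^\top(S^\star\cap G_\ell)/\gamma_\ell+W^\top T.$$
By subadditivity, $F_{W/\gamma_\ell}(S^\star\cap G_\ell)\ge\mathrm{OPT}-F(T)$.

Passing to a subset of size at most $k_\ell$ loses a factor that tends to $1$ as $k$ grows. Thus, for large $k$ and some $\alpha_1=(1-o(1))\alpha_0$, every group satisfies
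$$F_{W/\gamma_\ell}(z_\ell)\ge\alpha_1\big(\mathrm{OPT}-F(T)\big).$$
By Lemma 5.6, inequality (2), and $T\subseteq S$,
$$F(S)\ge F_W\Big(\sum_\ell z_\ell\Big)\ge\sum_\ell\gamma_\ell F_{W/\gamma_\ell}(z_\ell)\ge\alpha_1\big(\mathrm{OPT}-F(S)\big).$$
Hence $F(S)\ge\frac{\alpha_1}{1+\alpha_1}\mathrm{OPT}=(1-o(1))\,\alpha\,\mathrm{OPT}$. ∎

**Proof of the guarantee in Theorem 4.5.** Let $k'=\lfloor k-k^{3/4}\rfloor$, and let $V_\ell$ be the best latent value of at most $k'$ items from $G_\ell$. By subadditivity and the subset fact, $\sum_\ell V_\ell\ge(k'/k)\mathrm{OPT}$.

For each possibly biased group, Proposition 5.2(a) gives $z_\ell\in P_{k'}$ of value at least $\alpha_0V_\ell$, where $\alpha_0=(1-o(1))/D_\tau$. Give it weight $1$. For each named unbiased group, let $z_\ell$ be an optimal set, and give it weight $\alpha_0$.

By (2), the weighted average of the $z_\ell$ has value at least
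$$\frac{\alpha_0}{q+p\alpha_0}\sum_\ell V_\ell\ge\frac{1-o(1)}{qD_\tau}\,\mathrm{OPT}.$$
Round it within each group by Lemma 5.6. The result has at most $k'+4pm\sqrt k\le k$ items for large $k$. ∎

**Remark 5.7 (Running time).** The sharp algorithms use exhaustive search. Two changes make the algorithm of Theorem 4.2 run in polynomial time, given evaluation oracles for the $g_j$.

First, take $K=J/\eta$. No matrix is then diffuse, so $z_0$ is not needed, and the coefficients of $z_1$ sum to at most $2+o(1)$.

Second, use the greedy $(1-1/e)$-approximation for monotone submodular maximization [NWF78]. Replace $S(\sigma,H)$ by the greedy set at the first time its value reaches $(1-1/e)H$. This time is no later than the earliest certifying time, so Lemma 5.5 loses only a factor $1-1/e$.

The resulting fraction is $(1-1/e-o(1))/(2D_\tau)$.

## 6 Limitations and conclusion

The near-optimal guarantee of [MV23] needs both a named unbiased group and random groups. With two groups, removing either assumption lowers the optimal fraction to $(1+o(1))/D_\tau$, and removing both halves it again. When the groups are random but none is trusted, proportional representation and overlapping categories cost nothing further at leading order.

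These are worst-case asymptotic results, and the $o(1)$ terms decay slowly. They do not predict the loss on a particular dataset. The algorithms need $k$ to be large compared with $m$, and those for bounded utilities need to know $\tau$. We leave open whether the sharp constant can be attained in polynomial time, and how the optimal fraction improves when the platform can audit a few latent utilities.

## References

[BCH+23] N. Boehmer, L. E. Celis, L. Huang, A. Mehrotra, N. K. Vishnoi. Subset selection based on multiple rankings in the presence of bias: Effectiveness of fairness constraints for multiwinner voting score functions. arXiv:2306.09835, 2023.

[CJMW19] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

[CKVX24] L. E. Celis, A. Kumar, N. K. Vishnoi, A. Xu. Centralized selection with preferences in the presence of biases. arXiv:2409.04897, 2024.

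[CMV20] L. E. Celis, A. Mehrotra, N. K. Vishnoi. Interventions for ranking in the presence of implicit bias. FAT\*, 2020.

[CS14] D. Chakrabarty, C. Swamy. Welfare maximization and truthfulness in mechanism design with ordinal preferences. ITCS, 2014.

[EFKT01] R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. Algorithmica, 2001.

[GM06] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica, 2006.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[KR18] J. Kleinberg, M. Raghavan. Selection problems in the presence of implicit bias. ITCS, 2018.

[MPV22] A. Mehrotra, B. S. R. Pradelski, N. K. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. FAccT, 2022.

[MV23] A. Mehrotra, N. K. Vishnoi. Maximizing submodular functions for recommendation in the presence of biases. arXiv:2305.02806, 2023.

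[NWF78] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming, 1978.
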